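\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gap}{\overline{G}}
\newcommand{\iext}{i^{(ext)}}
\newcommand{\past}{\omega_1^{n-1}}

\begin{document}
\title{When do resets erase the past of an Integrate-and-Fire network with electric synapses? Two memories and two percolation thresholds.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rasters cut a noisy conductance-based Integrate-and-Fire network with gap junctions from its past. Call a neuron open in a time bin if it is not refractory. Given the raster, the membrane potentials feel exactly the inputs joined to the present by an open path running forward in time. The spike transition probabilities can feel exactly those joined to it by an arbitrary open path, which may run backward in time. For generic stimuli, and chemical responses no longer than the refractory period, this gives a formula for the range of the Gibbs potential. We then consider $N$ identical, weakly coupled neurons on a line, with a nearly constant input, a long refractory period $r$, and at most $\lambda r$ gap junctions per neuron, of length at most $2r^2$. Each type of path has an explicit critical value of $\lambda$. Below it the paths have duration $O(\log N)$ on every such graph; above it their duration is exponential in $N$ on some of them. The two critical values are different.
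\end{abstract}

\section{Introduction}

A spike transmits information to other cells, and it also destroys information in the cell that emits it. In Integrate-and-Fire models the second effect is complete: the membrane potential is reset and held at a fixed value during a refractory period. Electric synapses (gap junctions), which are widespread in the retina \cite{BV}, work against this erasure. Before firing, a cell passes part of its charge to its neighbours, and it may get some of it back afterwards.

On the theoretical side, erasure is the reason why spike trains are described by chains with memory of variable length. Cessac obtained this structure, together with a Gibbs distribution, for networks with chemical synapses \cite{Ca,Cb}; see the review \cite{CMC}. It is built into the models of Galves and L\"ocherbach \cite{GL}, it is used for perfect simulation \cite{GL,GM}, and a similar structure is produced by binning \cite{CLL}. Cofr\'e and Cessac \cite{CC} added gap junctions to the conductance-based model. They computed its flow, derived from it a Gaussian approximation of the Gibbs potential, and observed that a neuron now remembers what happened before its last spike. They list this as a cause of infinite range for the potential.

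One reset is thus not enough, but many resets might be. \emph{Which rasters erase the past of the network exactly, and how far back must one look to find such an erasure?} We have not found this question in the literature. The works above either exclude gap junctions or give upper bounds on the decay of memory.

The answer depends on what is remembered. A raster defines a site percolation configuration in space-time, whose closed sites are the refractory ones. The memory of the flow is a cluster of \emph{oriented} percolation (Proposition \ref{Pflow}). The memory of the spike train is a cluster of \emph{ordinary} percolation: an input outside this cluster has no effect on the transition probabilities, while, for a suitable stimulus, an input anywhere inside it moves a firing probability from nearly $0$ to nearly $1$ (Theorem \ref{Tfield}). This holds for all values of the conductances and determines the range of the potential for generic stimuli and short chemical responses (Theorem \ref{Trange}). For a class of large, weakly coupled networks we compute the two percolation thresholds (Theorem \ref{Tphase}). Between them there are networks whose typical rasters erase the membrane potentials within $O(\log N)$ bins, although the Gibbs potential has range at least $e^{cN}$.

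Several ideas are borrowed. Influence travels backward in time by ``explaining away'', and our first two theorems are counterparts of the soundness and generic completeness of $d$-separation in Bayesian networks \cite{Pearl,Meek}. Completeness there is obtained by varying the conditional laws freely; here the dynamics is fixed and only the stimulus varies. Time-respecting and unrestricted connectivity have been studied for temporal networks \cite{KCSK,BRKK}. The thresholds come from an eigenvalue criterion of the type used for inhomogeneous random graphs \cite{BJR}, combined with classical block and contour arguments \cite{Durrett}.

Section \ref{Smodel} defines the model. Section \ref{Sflow} treats the flow and section \ref{Sstat} the spike statistics. Section \ref{Scons} draws consequences for large networks, with the longest proof in the appendix.

\section{Model definition}\label{Smodel}

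We use the model of \cite[section 2]{CC}, with bin width and capacities equal to $1$.

\subsection{Spike trains}

There are $N$ neurons and a refractory period of $r\geq1$ bins. The \emph{site} $(k,n)$, $n\geq1$, stands for neuron $k$ during the bin $[n-1,n)$. The sites with a given $n$ form \emph{layer} $n$. Each site carries a spike variable $\omega_k(n)\in\{0,1\}$, and we set $\omega_k(n)=0$ for $n\leq0$. The site $(k,n)$ is \emph{open} if
$$\omega_k(n-r)=\dots=\omega_k(n-1)=0,$$
and \emph{closed} otherwise. A raster is \emph{admissible} if all its spikes are on open sites. The block $\past=(\omega(1),\dots,\omega(n-1))$ determines the open sites of layers $1,\dots,n$. A \emph{run} is a maximal stretch of consecutive open sites of one neuron.

\subsection{Membrane potential dynamics}

We start from $V(0)=0$. On a closed site $V_k=0$. Along a run $V_k$ is continuous, starts from $0$, and obeys
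\begin{align}
dV_k&=\big[-g_LV_k+i_0+F_k(t)\big]\,dt+\sigma_B\,dW_k,\label{sde}\\
F_k(t)&=\iext_k(t)-\sum_jg_{kj}(t,\omega)(V_k-E_j)+(\Gap V)_k .\nonumber
\end{align}
Here $g_L,\sigma_B>0$, the $W_k$ are independent Brownian motions, and $i_0$ is a constant current which includes the leak term. The \emph{stimulus} $\iext$ is a deterministic element of $L^\infty(\mathbb{R}_+,\mathbb{R}^N)$. The chemical conductances are
$$g_{kj}(t,\omega)=G_{kj}\sum_{m<t}\omega_j(m)\,\alpha_{kj}(t-m),$$
with $G_{kj}\geq0$ and bounded measurable profiles $\alpha_{kj}\geq0$. The electric current is $(\Gap V)_k=\sum_j\bar g_{kj}(V_j-V_k)$, with $\bar g_{kj}=\bar g_{jk}\geq0$. The pairs with $\bar g_{kj}>0$ form the \emph{gap junction graph} $\mathsf G$. Finally, for a threshold $\theta>0$,
\begin{equation}\label{compat}
\omega_k(n)=1\quad\Longleftrightarrow\quad\sup_{t\in[n-1,n)}V_k(t)\geq\theta .
\end{equation}

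\subsection{Open paths}

The neighbours of $(k,n)$ are $(k,n\pm1)$ and the sites $(j,n)$ with $\bar g_{kj}>0$. An \emph{open path} is a sequence of open sites, each a neighbour of the previous one. It is \emph{causal} if the layer never decreases. We write $x\to y$ if a causal path goes from $x$ to $y$; in particular $x\to x$ if $x$ is open.

Let $\cC_n$ be the set of sites joined to layer $n$ by an open path within layers $1,\dots,n$. Let $\vec\cC_n\subset\cC_n$ be the set of $x$ such that $x\to y$ for some $y$ in layer $n$. We denote by $h_n$ and $\vec h_n$ the numbers of layers that these two sets meet. All four objects are functions of $\past$.

\subsection{Remarks}

\begin{itemize}
\item To simplify their computations, the authors of \cite{CC} restart the noise integral of each neuron at its last reset. We do not make this modification: our results concern the exact law of (\ref{sde})--(\ref{compat}).
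\item The network starts at time $0$ rather than $-\infty$, so that conditional probabilities are elementary. All constants below are independent of $n$.
\end{itemize}

\subsection{Examples}\label{Sex}

\paragraph{No electric synapse.} Both $\cC_n$ and $\vec\cC_n$ consist of the current runs of the neurons. This is the usual memory of variable length.

\paragraph{A wave.} Suppose that every neuron $k$ fires at some time $t_k<n$, with $|t_j-t_k|\leq r$ across every gap junction. An open site $(k,m)$ is either early ($m\leq t_k$) or late ($m>t_k+r$), and an early site is never a neighbour of a late one. Hence $\cC_n$ contains only late sites.

\paragraph{A chain of five neurons.} Take $r=1$ and let $\mathsf G$ be the path $1,2,3,4,5$. Layer $1$ is entirely open. From layer $2$ on, let the closed sites ($\bullet$) follow the admissible pattern
$$
\begin{array}{c|cccccc}
n \bmod 6&1&2&3&4&5&0\\ \hline
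k=1&\circ&\circ&\circ&\bullet&\circ&\circ\\
k=2&\circ&\bullet&\circ&\bullet&\circ&\bullet\\
k=3&\bullet&\circ&\circ&\bullet&\circ&\circ\\
k=4&\bullet&\circ&\bullet&\circ&\bullet&\circ\\
k=5&\bullet&\circ&\circ&\circ&\circ&\circ
\end{array}
$$
No causal path joins two of the layers $4,7,10,\dots$, so $\vec h_n\leq5$ for $n\geq7$. On the other hand
$$(1,1),(1,2),(1,3),(2,3),(3,3),(3,2),(4,2),(5,2),(5,3),(5,4)$$
is an open path, with one step backward in time. The symmetry $(k,n)\mapsto(6-k,n+3)$ continues it forever. Thus $h_n=n$.

\section{The flow in the firing regime}\label{Sflow}

Fix an admissible $\past$. Let $V(t,\omega)$, $t<n$, solve (\ref{sde}) with the closed sites and the conductances prescribed by $\past$, without imposing (\ref{compat}). This equation is linear, so that
$$V(t,\omega)=V^{(d)}(t,\omega)+V^{(noise)}(t,\omega),\qquad V^{(noise)}(t,\omega)=\sigma_B\int_0^t\Gamma(s,t,\omega)\,dW(s).$$
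Here $V^{(d)}$ is the solution without noise, and $\Gamma$ is the flow of the homogeneous equation with the potentials held at $0$ on closed sites. Neither $\Gamma$ nor $V^{(noise)}$ depends on the stimulus.

\begin{proposition}\label{Pflow}
Let $s<t$ be non-integer times in bins $m$ and $m'$. Then $\Gamma_{kj}(s,t,\omega)>0$ if $(j,m)\to(k,m')$, and $\Gamma_{kj}(s,t,\omega)=0$ otherwise. During bin $n$, $V(\cdot,\omega)$ is determined by $\vec\cC_n$ and by the stimulus, the noise increments and the chemical conductances on $\vec\cC_n$. It depends on the stimulus at every site of $\vec\cC_n$.
\end{proposition}

\begin{proof}
Within a bin, the matrix of the homogeneous equation on the open neurons has off-diagonal entries $\bar g_{kj}$ and a bounded diagonal. Adding a large multiple of the identity multiplies the flow by a positive scalar and makes all terms of its Dyson series nonnegative. The entry $(k,j)$ of some term is positive exactly when $j$ and $k$ are connected through open neurons. At the end of the bin the coordinates that become closed are deleted. Multiplying these nonnegative matrices gives the first claim. The other two follow, since $x\to y\in\vec\cC_n$ implies $x\in\vec\cC_n$, so that the equations on $\vec\cC_n$ form a closed system.
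\end{proof}

We shall also use the fact that the stimulus controls $V^{(d)}$ completely:
\begin{quote}
(C) Any function on $[0,n)$ which is Lipschitz on each run, and vanishes at the start of each run and on closed sites, equals $V^{(d)}(\cdot,\omega)$ for some stimulus.
\end{quote}
Indeed, one reads the stimulus off (\ref{sde}). For an open site $y=(k,m)$ put $t_y=m-\frac12$ and $Y_y=V_k^{(noise)}(t_y,\omega)$. The centred Gaussian family $(Y_y)$ is nondegenerate, because a linear relation between the $Y_y$ would make the same combination of values of $V^{(d)}$ independent of the stimulus, contrary to (C).

Call $y$ and $y'$ \emph{related} if $x\to y$ and $x\to y'$ for some site $x$. By It\^o's isometry and Proposition \ref{Pflow},
\begin{equation}\label{cov}
\mathrm{Cov}(Y_y,Y_{y'})>0\ \text{ if $y,y'$ are related},\qquad \mathrm{Cov}(Y_y,Y_{y'})=0\ \text{ otherwise}.
\end{equation}

\section{Spike train statistics and range of the Gibbs potential}\label{Sstat}

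\subsection{Transition probabilities}

By induction on the bins, the network emits $\past$ if and only if $V(\cdot,\omega)$ satisfies (\ref{compat}) in layers $1,\dots,n-1$, and in that case $V=V(\cdot,\omega)$ on $[0,n)$. This event has positive probability when $\past$ is admissible. To see this, use (C) to make $V^{(d)}$ satisfy (\ref{compat}) with strict inequalities. The noise is uniformly small with positive probability, and by the Cameron--Martin theorem the laws under different stimuli are equivalent on $[0,n)$.

The transition probabilities $\PP[\,\omega(n)\mid\past\,]$ are therefore well defined. Their logarithm is the Gibbs potential.

\begin{theorem}\label{Tfield}
Fix arbitrary parameters and an admissible $\past$.
\begin{enumerate}[(i)]
\item The law $\PP[\,\cdot\mid\past\,]$ of $\omega(n)$ depends on the past and on the stimulus only through the set $\cC_n$ and the values of the stimulus and of the chemical conductances on $\cC_n$.
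\item For every $x\in\cC_n$ there is a neuron $k$ with the following property. For every $\eta>0$ there are two stimuli, equal outside the site $x$, for which $\PP[\,\omega_k(n)=1\mid\past\,]$ is respectively smaller than $\eta$ and larger than $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Split the open sites of layers $1,\dots,n$ into connected components. On each component the equations for $V(\cdot,\omega)$ form a closed system, driven by the Brownian increments on that component. The components are thus independent, and each condition (\ref{compat}) involves only one of them. Those which do not meet layer $n$ cancel in the conditional probability. The union of the others is $\cC_n$. The conditions imposed there can be read from $\cC_n$: for $m<n$, a site $(k,m)\in\cC_n$ carries a spike if and only if $(k,m+1)\notin\cC_n$.

(ii) \emph{Step 1: a shortest chain.} Consider sequences $y_1,\dots,y_p$ of open sites in layers $\leq n$ such that $x\to y_1$, consecutive sites are related, and $y_p=(k,n)$ lies in layer $n$. Neighbouring open sites are related, so an open path from $x$ to layer $n$ is such a sequence. Take one with $p$ minimal. Then the $y_l$ are distinct, only $y_1$ satisfies $x\to y_l$, only $y_p$ lies in layer $n$, and non-consecutive sites are unrelated.

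Write $Y_l=Y_{y_l}$. By (\ref{cov}) the covariance matrix of $(Y_1,\dots,Y_p)$ is tridiagonal, with $c_l=\mathrm{Cov}(Y_l,Y_{l+1})>0$. By Proposition \ref{Pflow}, adding a constant current $A$ on the site $x$ shifts the potential at the midpoint of $y_1$ by $A\zeta$, with $\zeta>0$, and does not change it on $y_2,\dots,y_p$. Put $Y^A_1=Y_1+A\zeta$, and $Y_l^A=Y_l$ for $l\geq2$. For $l<p$ let $s_l=1$ if $y_l$ carries a spike and $s_l=-1$ otherwise.

\emph{Step 2: removing the other conditions.} Fix $b_1,\dots,b_p\in\mathbb{R}$ and a large number $\gamma$. Give $y_l$ the mark $b(y_l)=b_l$, and give every other spiking site $y$ of $\past$ the mark $b(y)=-\sqrt\gamma$. By (C) there is a stimulus such that, on each run of each neuron $j$,
$$\theta-V_j^{(d)}(t,\omega)=\min\Big\{\theta+\gamma(t-t_0),\ \min_y\big(b(y)+\gamma|t-t_y|\big)\Big\},$$
where $t_0$ is the starting time of the run and $y$ ranges over its marked sites. (For large $\gamma$ the right side equals $\theta$ at $t_0$.) Add the current $A$ on $x$ and let $\gamma\to\infty$.

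The noise and the response to this current do not depend on $\gamma$. They are uniformly continuous on each run and vanish at its start. Hence, almost surely, the supremum of $V_j(\cdot,\omega)-\theta$ over a site tends to $Y^A_l-b_l$ on $y_l$, tends to $+\infty$ on the other marked sites, and is eventually negative on unmarked sites. For each fixed $A$, the probability $\PP[\,\omega_k(n)=1\mid\past\,]$ therefore tends to
\begin{equation}\label{orthant}
\PP\big[\,Y_p^A>b_p\ \big|\ s_l(Y_l^A-b_l)>0\text{ for all }l<p\,\big].
\end{equation}
If $p=1$ we conclude by taking $A$ large, with either sign.

\emph{Step 3: pinning.} Let $p\geq2$. Write $Y'=(Y_l)_{l<p}$, $b'=(b_l)_{l<p}$, $s=(s_l)_{l<p}$, and let $\Sigma$ be the covariance matrix of $Y'$. Then $Y_p=\beta\cdot Y'+\xi$, where $\xi$ is a nondegenerate centred Gaussian variable independent of $Y'$ and $\beta=c_{p-1}\Sigma^{-1}e_{p-1}$. As $\Sigma$ is tridiagonal, Cramer's rule gives
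\begin{equation}\label{beta}
\beta_1=(-1)^p\,\frac{c_1\cdots c_{p-1}}{\det\Sigma}\neq0 .
\end{equation}
Choose $b'=\Lambda\Sigma s$ and $b_p=\beta\cdot b'$, with $\Lambda>0$. Under the conditioning in (\ref{orthant}), the vector $Z=Y'+A\zeta e_1-b'$ lives on the orthant $\{s_lZ_l>0\}$, with a density proportional to
$$\exp\Big(-\tfrac12(Z-A\zeta e_1)\cdot\Sigma^{-1}(Z-A\zeta e_1)-\Lambda\sum_l|Z_l|\Big).$$
It tends to $0$ in probability as $\Lambda\to\infty$. Since $Y_p-b_p=\beta\cdot Z-A\zeta\beta_1+\xi$, the probability (\ref{orthant}) tends to $\PP[\xi>A\zeta\beta_1]$. Choose $A$ large, then $\Lambda$, then $\gamma$. The currents $A$ and $-A$ give the two stimuli.
\end{proof}

\subsection{The range of the potential}

The \emph{range} $D_n(\omega)$ is the least $D\in\{0,\dots,n-1\}$ such that all admissible pasts that agree with $\past$ at the last $D$ times give the same law of $\omega(n)$.

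\begin{theorem}\label{Trange}
Fix the parameters of the network. The following holds for all $n\geq r+2$ and all admissible $\past$ with at least one open site in layer $n$.
\begin{enumerate}[(i)]
\item If chemical synapses are absent, or if all $\alpha_{kj}$ vanish on $(r,\infty)$, then $D_n\leq\min(r+h_n,n-1)$ for every stimulus.
\item With arbitrary chemical synapses, $D_n\geq\min(r+h_n,n-1)$ for every stimulus in a dense $G_\delta$ subset of $L^\infty$ which does not depend on $n$ or $\omega$.
\end{enumerate}
\end{theorem}

We call the stimuli in this subset \emph{generic}.

\begin{proof}
(i) We may assume $r+h_n<n-1$. The last $r+h_n$ spiking patterns determine the open sites of layers $n-h_n,\dots,n$. Since $\cC_n$ does not meet the first of these layers, they determine $\cC_n$. They also determine the chemical conductances from time $n-h_n$ on. Apply Theorem \ref{Tfield}(i).

(ii) Put $h=\min(h_n,n-1-r)\geq1$ and $m=n-h$. Some site $(j,m+1)$ is joined to layer $n$ by an open path within layers $m+1,\dots,n$. Let $\omega'$ be obtained from $\past$ by deleting all spikes at times $\leq m-r$. Let $\omega''$ be $\omega'$ with one more spike, of neuron $j$ at time $m-r\geq1$. Since $(j,m+1)$ is open, both are admissible. Both agree with $\past$ at the last $r+h-1$ times.

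The site $(j,m)$ belongs to $\cC_n(\omega')$ and is closed for $\omega''$. Theorem \ref{Tfield} gives a neuron $k$ and two stimuli for which the probabilities $\PP[\omega_k(n)=1\mid\omega']$ differ, while the probabilities $\PP[\omega_k(n)=1\mid\omega'']$ coincide. Hence
$$\PP[\omega',\,\omega_k(n)=1]\;\PP[\omega'']-\PP[\omega'',\,\omega_k(n)=1]\;\PP[\omega']$$
is not identically zero as a function of the stimulus. By the Cameron--Martin formula this function is continuous on $L^\infty$ and analytic on every affine line. Its zero set is therefore closed with empty interior, and outside it $D_n\geq r+h$. There are countably many such functions, and Baire's theorem concludes.
\end{proof}

\subsection{Remarks}

\begin{itemize}
\item The Gaussian approximation of \cite{CC} is built from the current mean and covariance of $V(\cdot,\omega)$, which only see causal paths. The exact transition probabilities are not functions of these two quantities. In the chain of five neurons, an arbitrarily old input leaves no trace in $V(\cdot,\omega)$ and can nevertheless decide the next spike with probability close to $1$.
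\item The sign in (\ref{beta}) shows the mechanism. Take $p=2$. If a neuron received a large input and stayed silent, then its noise was low, and so is the potential of the cells with which it shared that noise earlier.
\end{itemize}

\section{Consequences}\label{Scons}

\subsection{Two thresholds in large networks}

We now let the network generate its own raster. Fix $g_L,i_0,\sigma_B,\theta$. Let $L$ be the length of a run of an isolated neuron ($F_k=0$). It is the hitting time of $\theta$ by an Ornstein--Uhlenbeck process started at $0$, rounded up. Thus $p_\ell=\PP[L=\ell]$ is positive for all $\ell\geq1$, decays exponentially, and does not depend on $r$. With $\bar L=\EE[L]$ and $a=\EE[L(L-1)]>0$, set
\begin{equation}\label{kappa}
\kappa=\bar L-\tfrac12+\sqrt{\tfrac14+a}\,,\qquad
\vec\kappa=\bar L-\tfrac12+\sqrt{\tfrac14+\tfrac a2}\ <\ \kappa .
\end{equation}

Let $\mathcal G(N,r,\lambda)$ be the class of graphs on $\{1,\dots,N\}$ with degrees at most $\lambda r$, whose edges satisfy $|j-k|\leq2r^2$. Call a network \emph{weakly coupled} if, for all $k,t$ and all admissible $\omega$,
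\begin{equation}\label{weak}
|\iext_k(t)|\leq\varepsilon,\qquad\sum_jg_{kj}(t,\omega)(1+|E_j|)\leq\varepsilon,\qquad\sum_j\bar g_{kj}\leq\varepsilon,\qquad\text{where }\varepsilon=r^{-11}.
\end{equation}
The powers of $r$ are not optimized. What matters is that they do not depend on $N$.

\begin{theorem}\label{Tphase}
Let $\lambda>0$. For every sufficiently large $r$ there are $c,C>0$ such that the following holds for all $N$ and $n$.
\begin{enumerate}[(i)]
\item If $\lambda<1/\kappa$, then every weakly coupled network with $\mathsf G\in\mathcal G(N,r,\lambda)$ satisfies
$$\PP[\,h_n>h\,]\leq CNe^{-ch}\qquad\text{for all }h\geq0.$$
\item If $\lambda>1/\kappa$, there is $\mathsf G\in\mathcal G(N,r,\lambda)$ such that every weakly coupled network with gap junction graph $\mathsf G$ satisfies
$$\PP\big[\,h_n<\min(n-C,e^{cN})\,\big]\leq Ce^{-cN}.$$
\end{enumerate}
Both statements also hold with $(\vec h_n,\vec\kappa)$ in place of $(h_n,\kappa)$.
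\end{theorem}

The proof is in the appendix. The graphs in (ii) are chains of copies of one randomly wired module. Combining the theorem with Proposition \ref{Pflow} and Theorem \ref{Trange}(ii) gives an intermediate phase.

\begin{corollary}
Let $1/\kappa<\lambda<1/\vec\kappa$ and let $r$ be large. There are $c,C>0$ and graphs $\mathsf G_N\in\mathcal G(N,r,\lambda)$ with the following property. Take any weakly coupled, purely electric network on $\mathsf G_N$ with a generic stimulus, and any $n\geq e^{cN}+C$. With probability at least $1-C/N$, the emitted raster is such that
\begin{itemize}
\item the membrane potentials in bin $n$ are determined by the spikes, the stimulus and the noise increments of the last $C(1+\log N)$ bins;
\item the range of the Gibbs potential satisfies $D_n\geq e^{cN}$.
\end{itemize}
\end{corollary}

The interval is not narrow. For a geometric law of $L$ with a large mean, (\ref{kappa}) gives $\bar L/\kappa\approx\sqrt2-1$ and $\bar L/\vec\kappa\approx\frac12$. These are the critical values of $\lambda\bar L$, which is approximately the mean number of non-refractory neighbours of a cell of degree $\lambda r$.

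\subsection{Erasure requires synchrony}

In the node search game, searchers are placed on and removed from the vertices of a graph in order to catch an invisible fugitive, who moves arbitrarily fast through unoccupied vertices. The least number of searchers with a winning strategy is $\mathrm{pw}(\mathsf G)+1$, where $\mathrm{pw}$ is the pathwidth \cite{KP,BRST}.

\begin{proposition}
If $\vec h_n<n$, then some $r+1$ consecutive bins contain spikes of at least $\mathrm{pw}(\mathsf G)+1$ different neurons.
\end{proposition}

\begin{proof}
Let $Z_m$ be the set of neurons closed in layer $m$. Move searchers from $Z_m$ to $Z_{m+1}$ by first occupying $Z_m\cup Z_{m+1}$ and then leaving $Z_m\setminus Z_{m+1}$. A fugitive who survives until the position $Z_n$ traces a causal path from layer $1$ to layer $n$. So the strategy wins, and $|Z_m\cup Z_{m+1}|>\mathrm{pw}(\mathsf G)$ for some $m$. All these neurons fire between times $m-r$ and $m$.
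\end{proof}

On an $\ell\times\ell$ grid, $\ell\geq2$, the pathwidth is $\ell$. Either kind of erasure then requires more than $\ell$ nearly simultaneous spikes, and a plane wave as in section \ref{Sex} achieves both with $O(\ell)$.

\section{Conclusion}

With gap junctions, memory of variable length persists, but the last reset is replaced by a space-time barrier of refractory cells. A barrier that stops the flow of charge need not stop statistical dependence. The two notions correspond to oriented and to ordinary percolation, and their memory lengths can be logarithmic and exponential in the same network.

Three limits should be kept in mind. First, the range records whether a dependence exists, not its size. The stimuli of Theorem \ref{Tfield}(ii) are large, and we give no lower bound on the influence of the remote past under (\ref{weak}). Second, we have not shown that a prescribed stimulus, such as a constant one, is generic. Third, Theorem \ref{Tphase} assumes weak coupling and a long refractory period. Stronger gap junctions tend to synchronize the cells, and their effect on the thresholds remains open.

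\section{Appendix: proof of Theorem \ref{Tphase}}

The two types of path are treated together. ``Path'' means open path for $h_n$ and causal path for $\vec h_n$.

\subsection{Definitions}

Let $\PP_0$ be the law under which the neurons are independent and stationary, each alternating closed stretches of length $r$ with independent runs distributed as $L$. Under $\PP_0$, a given interval of $\ell$ layers is a run of a given neuron with probability $p_\ell/(r+\bar L)$.

Put $R=r^3$ and $T=r^{17}$. The \emph{block} $z=(u,l)$, in column $u$ and row $l$, is the set of sites $(k,m)$ with $(u-1)R<k\leq uR$ and $lT<m\leq(l+1)T$. Its \emph{neighbourhood} is its union with the (at most eight) adjacent blocks.

\subsection{Comparison with independent neurons}

\begin{lemma}\label{Lcomp}
For every $\delta>0$ there are $\delta_0>0$ and $r_0$ with the following property. Let $r\geq r_0$ and assume (\ref{weak}). For each block $z$ let $\cB_z$ be an event determined by the open sites in the neighbourhood of $z$, with $\PP_0[\cB_z]\leq\delta_0$. Then $\PP[\bigcap_{z\in S}\cB_z]\leq\delta^{|S|}$ for every finite set $S$ of blocks in rows $l\geq3$.
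\end{lemma}

\begin{proof}
Constants in this proof depend only on $g_L,i_0,\sigma_B,\theta$. Replacing $\delta$ by $\delta^{16}$, we may assume that the blocks of $S$ are congruent modulo $4$ in both coordinates. The \emph{box} of $z=(u,l)$ consists of the at most $3R$ neurons of its neighbourhood during the time interval $[t_z,t_z+4T)$, where $t_z=(l-2)T$. Two boxes have either disjoint time intervals, or the same interval and disjoint sets of neurons.

\emph{Step 1: exponential moments.} Let $U_k=V_k^2$. It\^o's formula and $2V_k(V_j-V_k)\leq U_j-U_k$ give
$$dU_k\leq\big[C-g_LU_k+(\Gap U)_k\big]dt+2\sigma_BV_k\,dW_k .$$
This also holds on closed sites, and resets decrease $U_k$. Let $\nu$ be Lebesgue measure plus counting measure on the positive integers. Let $\varphi=(\varphi_k(t))$ be deterministic and compactly supported, with $0\leq\varphi_k\leq\varphi_0$. Put
$$\psi(t)=\int_{(t,\infty)}e^{(s-t)(\Gap-g_L/2)}\varphi(s)\,\nu(ds).$$
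The matrices $e^{t\Gap}$ are symmetric and stochastic. Hence $0\leq\psi_k\leq g_L/(4\sigma_B^2)$ if the constant $\varphi_0$ is small enough, and $\int_0^\infty\sum_k\psi_k\,dt\leq(2/g_L)\int\sum_k\varphi_k\,d\nu$. The process $\psi\cdot U$ vanishes at time $0$ and at large times. Integrating its differential, with $M'=2\sigma_B\sum_k\int\psi_kV_k\,dW_k$, we get
$$\int\varphi\cdot U\,d\nu\leq C\int\sum_k\varphi_k\,d\nu+M'-\frac{g_L}2\int\psi\cdot U\,dt .$$
The last term is at most $-\frac12\langle M'\rangle$, so that
\begin{equation}\label{expmom}
\EE\exp\int\varphi\cdot U\,d\nu\leq\exp\Big(C\int\sum_k\varphi_k\,d\nu\Big).
\end{equation}
Call $z$ \emph{wild} if the sum of $U_k(t_z)$ over the neurons of its box exceeds $r^4$. By (\ref{expmom}), for $S'\subset S$,
\begin{equation}\label{wild}
\PP[\text{all }z\in S'\text{ are wild}]\leq\exp\big(-\varphi_0(r^4-Cr^3)|S'|\big).
\end{equation}

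\emph{Step 2: mixing of an isolated neuron.} Start an isolated neuron at an integer time from any state with $|V_k|\leq r^2$. The mean time to its next spike is $O(r^2)$, since the mean hitting time of $\theta$ from $v<\theta$ is $O(1+|v|)$. The same bound holds for a stationary neuron.

Apply Ornstein's coupling \cite{Lindvall} to their subsequent run lengths: with probability $2\min(p_1,p_2)$ take them independent and uniform on $\{1,2\}$, and otherwise take them equal. The difference between corresponding spike times is a lazy simple random walk. It avoids $0$ for $r^{12}$ steps with probability $O(r^2/r^6)$. By Markov's inequality, $r^{12}$ cycles last longer than $T$ with probability $O(r^{13}/T)$. Once the two neurons fire together we keep them equal. They thus agree from time $T$ on, except with probability $O(r^{-4})$. For $3R$ neurons the error is $O(1/r)$.

\emph{Step 3: removing the coupling.} Let $S'\subset S$ and $M=\sigma_B^{-1}\sum_k\int F_k\,dW_k$, where the integrals run over the open sites in the boxes of $S'$. By (\ref{weak}),
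$$F_k^2\leq12\varepsilon^2(1+U_k)+3\varepsilon\sum_j\bar g_{kj}U_j .$$
Hence (\ref{expmom}) gives $\EE\,e^{3\langle M\rangle}\leq\exp(C\varepsilon^2RT|S'|)\leq2^{|S'|}$ for large $r$. In particular Novikov's condition holds, and $d\widetilde\PP=e^{-M-\langle M\rangle/2}d\PP$ is a probability. Under $\widetilde\PP$ the neurons evolve in the boxes as independent isolated neurons. Let $\cB$ be the event that, for every $z\in S'$, $\cB_z$ occurs and $z$ is not wild. Conditioning successively on the past at the times $t_z$, Step 2 gives $\widetilde\PP[\cB]\leq(\delta_0+C/r)^{|S'|}$. Two applications of the Cauchy--Schwarz inequality, with $\EE\,e^{2M-2\langle M\rangle}\leq1$, yield
\begin{equation}\label{tame}
\PP[\cB]^2\leq\widetilde\PP[\cB]\;\EE\,e^{M+\langle M\rangle/2}\leq\widetilde\PP[\cB]\,\big(\EE\,e^{3\langle M\rangle}\big)^{1/2}\leq\big(2\delta_0+2C/r\big)^{|S'|}.
\end{equation}

If all $\cB_z$, $z\in S$, occur, then the event in (\ref{wild}) or the event in (\ref{tame}) occurs for some $S'$ with $|S'|\geq|S|/2$. A sum over the at most $2^{|S|}$ choices of $S'$ ends the proof.
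\end{proof}

\subsection{Counting paths}

An \emph{itinerary} is a sequence $I_0,\dots,I_q$ of intervals of layers, each overlapping the previous one. In the causal case we are also given an entry layer $m_0\in I_0$, and we require that the successive entry layers $m_{l+1}=\max(m_l,\min I_{l+1})$ belong to $I_l\cap I_{l+1}$. The runs visited by a path occupy the intervals of an itinerary. Conversely, runs on successively adjacent neurons which occupy an itinerary contain a path.

Give each step the weight $p_{|I_{l+1}|}$. The \emph{state} of an interval is its length or, in the causal case, its number of layers from the entry layer on. The total weight of the steps from state $\ell$ to state $\ell'$ is
$$K(\ell,\ell')=(\ell+\ell'-1)\,p_{\ell'},\qquad\text{respectively}\qquad\vec K(\ell,\ell')=\PP[L\geq\ell']+(\ell-1)\,p_{\ell'} .$$
The two terms of $\vec K$ count the intervals which contain the current entry layer and those which start after it.

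Let $f(\ell)=\ell-\bar L+\kappa$ and $\vec f(\ell)=\ell-\bar L+\vec\kappa$; both are at least $1$. Using $\EE[(L-\frac12)^2]=\frac14+a$ and $\sum_\ell(\ell-1)\PP[L\geq\ell]=a/2$, one checks that
\begin{equation}\label{eigen}
Kf=\kappa f,\qquad\vec K\vec f=\vec\kappa\vec f .
\end{equation}
From now on we drop the arrows.

\subsection{Below the threshold}

Assume $\lambda\kappa<1$. Let $\cB_z$ be the event that some path starts in $z$, stays in the neighbourhood of $z$, and ends at a distance of at least $R/2$ neurons or $T/2$ layers from its start. Put $q=\lfloor r^{1/3}\rfloor$. The $\PP_0$-probability that a run longer than $q$ meets the neighbourhood is at most $9RT\sum_{\ell>q}\ell p_\ell$.

Suppose that there is no such run and that $\cB_z$ occurs. By erasing loops we may assume that the path never returns to a run that it has left. Any $q+1$ successive runs along it span at most $2r^2q<R/2$ neurons and $q(q+1)<r$ layers. So the path visits more than $q+1$ runs, and the first $q+1$ lie on different neurons, since two runs of one neuron are separated by $r$ closed sites. Different neurons are independent under $\PP_0$, and each has at most $\lambda r$ neighbours. By (\ref{eigen}), the expected number of such sequences of runs is at most
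$$RT\sum_\ell\ell\,p_\ell f(\ell)\,\Big(\frac{\lambda r\,\kappa}{r+\bar L}\Big)^{q}.$$
Hence $\PP_0[\cB_z]\to0$ as $r\to\infty$, uniformly in $z$ and $\mathsf G$. Apply Lemma \ref{Lcomp} with $\delta=1/16$.

Let $h\geq8T$ be an integer. If $h_n>h$, a path goes from layer $\max(n-h,3T+1)$ to layer $n$ and stays between these layers. The event $\cB_z$ occurs for every block $z$ that it visits at least two rows before the row of $n$. These blocks contain a self-avoiding sequence of $m=\lfloor h/T\rfloor-7$ adjacent blocks starting in a prescribed row. This has probability at most $N8^m\delta^m=N2^{-m}$, which proves (i).

\subsection{Above the threshold}

Assume $\lambda\kappa>1$, and choose $\lambda',\eta>0$ with $\lambda'\kappa>1$ and $\lambda'+2\eta<\lambda$.

\subsubsection{The graph}

Cut the line into \emph{modules} of $r^2$ consecutive neurons, leaving any remaining neurons isolated. Let $H$ be a random graph on $r^2$ vertices, with independent edges of probability $\lambda'/r$. Let $H'$ be an independent random bipartite graph on $r^2+r^2$ vertices, with edge probability $\eta/r$. Put a copy of $H$ in every module and a copy of $H'$ between consecutive modules.

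We first draw the open sites from $\PP_0$, independently of $(H,H')$. Call an event \emph{very likely} if it fails with probability $O(r^{-b})$ for every $b$. By Chernoff's bound it is very likely that the graph belongs to $\mathcal G(N,r,\lambda)$.

\subsubsection{A family of itineraries}

Multiply the weight of each step by $\lambda'$. We claim that there are $q,d\geq1$ and a finite family $\mathcal I$ of itineraries, all independent of $r$, with total weight larger than $2$ and with
$$I_0=[-1,0],\qquad I_1=[0,1],\qquad I_q=[d-1,d].$$
In the causal case the entry layer is $m_0=0$.

The intervals longer than $\ell_0$ contribute at most $\sum_{\ell'>\ell_0}(\ell+\ell')p_{\ell'}f(\ell')$ to $Kf(\ell)$. As $\ell_0\to\infty$ this is $o(1)f(\ell)$, uniformly in $\ell$. So, for some $\ell_0\geq2$, the total weight of the $m$-step continuations of $(I_0,I_1)$ by intervals of length at most $\ell_0$ grows exponentially in $m$.

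Let $e$ be the last layer of the last interval. In the causal case $e\geq0$. In the other case the reflection that fixes $I_1$ shows that the continuations with $e\geq0$ carry at least half of the weight. Since $e$ takes $O(m)$ values, a single value $e\geq0$ carries an arbitrarily large weight when $m$ is large. Appending the interval $[e,e+1]$ proves the claim.

\subsubsection{Relays}

Put $w=d\lceil\log_2r\rceil$. A \emph{relay} of a module in layer $t$ is an open site of that layer which is reached from at least $r^{0.6}/2$ sites of layer $t-w-1$ and leads to at least $r^{0.6}/2$ sites of layer $t+w$. The paths must stay in the module and within $r$ layers of $t$.

\begin{lemma}\label{Lrelay}
A given module very likely has a relay in a given layer.
\end{lemma}

\begin{proof}
We only use intervals $I$ of length at most $\ell_0$ within $O(\log r)$ layers of $t$. Each neuron has at most one run among them. Very likely, each such $I$ is occupied by $(1+o(1))\,r\,p_{|I|}$ runs of the module. Condition on the runs, and reveal $H$ progressively while keeping a list of used runs.

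A \emph{round} starts from a set of used runs, of size between $r^{0.1}$ and $r^{0.7}$, which all occupy one translate of $I_0$. Translate $\mathcal I$ accordingly, and attach this set to the prefix $(I_0)$. Go through the other distinct prefixes $(I_0,\dots,I_l)$ of members of $\mathcal I$, in order of length. Attach to each one the unused runs occupying $I_l$ whose neuron is adjacent in $H$ to the neuron of a run attached to $(I_0,\dots,I_{l-1})$, and declare them used. No pair of neurons is examined twice.

As long as $o(r)$ runs have been used, a parent set of size $m=o(r)$ produces a binomial number of runs with mean $(1+o(1))\lambda'p_{|I_l|}m$. All these means lie between constant multiples of $r^{0.1}$ and $r^{0.7}$, so the sizes are very likely $1+o(1)$ times their means. By the choice of $\mathcal I$, the round then ends with at least twice as many runs as it started with, $d$ layers later, and it uses $O(r^{0.7})$ runs. Keep at most $\lfloor r^{0.7}\rfloor$ of the final runs and start again. After $\lceil\log_2r\rceil$ rounds we have $\lfloor r^{0.7}\rfloor$ runs, $w$ layers later. Call this a forward exploration. Its mirror image in time is a backward exploration.

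Now reserve $g=\lceil r^{0.1}\rceil$ disjoint groups of $g$ runs occupying $[t-1,t]$, and declare them used. Perform a backward exploration from each group in turn. In each group some run is reached from at least $r^{0.6}/2$ sites of layer $t-w-1$. Select one such run per group, and perform a forward exploration from the $g$ selected runs. Their edges to runs occupying $[t,t+1]$ have not been examined, since the first backward step only looked at $[t-2,t-1]$. One of the selected runs leads to at least $r^{0.6}/2$ sites of layer $t+w$, and its site in layer $t$ is a relay. In total $O(r^{0.8}\log r)=o(r)$ runs have been used, as required.
\end{proof}

For each module and each $t\in(2w+1)\mathbb{Z}$, choose the relay with the smallest index, if there is one. A \emph{link} from a module at $t$ to an adjacent module at $t+2w+1$ is present if both chosen relays exist and $H'$ has an edge between their two sets of sites in layer $t+w$. A path then goes from the first relay to the second.

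These two sets are independent of $H'$. Given that the relays exist, the edge is missing with probability at most $\exp(-\eta r^{0.2}/4)$. So each link is very likely present. Given $(H,H')$, the $\PP_0$-probability that a link is absent depends only on its direction. By Markov's inequality, for large $r$ we can fix $(H,H')$ such that both values are at most $r^{-30}$ and the graph belongs to $\mathcal G(N,r,\lambda)$ for all $N$.

\subsubsection{The contour argument}

We keep only the $N'=\lfloor N/R\rfloor$ complete columns, and may assume $N'\geq1$. Call a block \emph{bad} if some link starting in its row, between two modules of its neighbourhood, is absent. This has $\PP_0$-probability at most $6rT\cdot r^{-30}\to0$. So Lemma \ref{Lcomp} applies with $\delta=6^{-16}$, and we return to the law $\PP$.

Suppose that the blocks $(u_l,l)$, $l_0\leq l\leq l_1$, are good and that $|u_{l+1}-u_l|\leq1$. Each row offers many more than $3r$ successive links. With them one can walk to the modules of column $u_{l+1}$ and move back and forth there until the next row. Hence a path goes from row $l_0$ to row $l_1+1$.

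Call \emph{wet} the blocks of row $l_0$ and, inductively, each block $(u,l+1)$ for which some $(u',l)$ with $|u'-u|\leq1$ is wet and good. If there is no sequence as above, row $l_1+1$ is dry. Draw the blocks as unit squares with time pointing upward, and orient each edge between a wet and a dry square with the wet square on its right. These edges contain a self-avoiding contour from the left side of the strip to its right side. Say that it has $m_h$ horizontal and $m_v$ vertical edges, with $m=m_h+m_v\geq N'$.

At least $m_h/2$ edges point to the right, and the square below each of them is bad. For two consecutive vertical edges, the wet square beside the lower one is bad. There are fewer than $m_h$ maximal vertical stretches. So at least $m_h/2+(m_v-m_h)^+\geq m/4$ edges designate a bad square, and the contour determines at least $m/16$ distinct bad blocks. For $l_0\geq3$, the probability that there is no sequence is therefore at most
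$$(l_1-l_0+1)\sum_{m\geq N'}3^m\delta^{m/16}=2\,(l_1-l_0+1)\,2^{-N'}.$$

Finally let $1\leq h\leq n-4T$. Let $l_1$ be the row of layer $n$, and let $l_0\geq3$ be the largest integer with $(l_0+1)T\leq n-h$. A path from row $l_0$ to row $l_1+1$, stopped when it first meets layer $n$, shows that $h_n\geq h$. Thus
$$\PP[\,h_n<h\,]\leq2\,(h+3)\,2^{-N'}.$$
Taking $h=\min(n-4T,e^{cN})$ with $c$ small proves (ii). \hfill$\square$

\end{document}
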